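\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Self-stabilizing distributed function computation\\ by anonymous finite automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the model of Hendrickx, Olshevsky, and Tsitsiklis, anonymous deterministic finite automata communicate synchronously over a fixed, connected, bidirectional, port-labeled network of unknown size. We remove the assumption that the automata are initialized. For finite input and output alphabets and networks of at least three nodes, we prove that a function can be computed from arbitrary initial states if and only if it depends only on the proportions of the input values and can be evaluated by a deterministic Turing machine in linear space. These are also the functions computable with initialization, and the equivalences persist when polynomial time is required throughout. The main step is a self-stabilizing partition of the network into trees that all contain the same multiset of inputs.
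\end{abstract}

\section{Introduction}

Distributed algorithms are usually analyzed from a clean start, at which every node holds an observation and has a blank memory. The nodes of a long-lived network cannot rely on such a start, as the following situations show.

\medskip
\noindent{\bf (a) Voting after a fault:} Many majority algorithms move or cancel votes while conserving their sum. One corrupted register can change that sum permanently, even though every node still knows its own vote.

\noindent{\bf (b) Monitoring a statistic:} Sensors must report whether the variance of their readings exceeds a threshold. The readings change from time to time, and nobody announces that the computation should begin again.

\noindent{\bf (c) Joining two networks:} Two networks have been running separately when a link is added between them. Their states need not resemble any state that the combined network could reach from a clean start.
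\medskip

Each case calls for an algorithm that reaches the correct answer from every state. We ask which functions admit such an algorithm under the following requirements. The first three come from Hendrickx, Olshevsky, and Tsitsiklis \cite{HOT09}, and the last from Dijkstra \cite{Dij}.

\smallskip
\noindent\textbf{Anonymity and determinism:} There are no identifiers, no leader, and no random bits.

\smallskip
\noindent\textbf{Bounded memory:} A node has a constant number of bits per incident link, and knows no bound on the network size.

\smallskip
\noindent\textbf{Synchronous communication:} In every round, a message from a finite alphabet crosses each link in each direction. A node tells its links apart by local port numbers.

\smallskip
\noindent\textbf{Self-stabilization:} The initial memories, messages, and outputs are arbitrary.

\subsection{Goal and Contribution}

The main result of \cite{HOT09} concerns initialized automata. It says that a computable function depends only on the proportions $p_k$ of the input values, that functions described by rational linear inequalities in the $p_k$ are computable, and that measurable functions of the $p_k$ can be approximated.

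We prove (Theorem \ref{thm:main}) that every function of the proportions that can be evaluated in space $O(n)$, where $n\ge3$ is the number of nodes, is computed exactly by \emph{self-stabilizing} automata in the same model. No other function is computable, even with initialization. The theorem has a polynomial-time version: whatever function initialized automata compute in polynomially many rounds, self-stabilizing automata also compute in polynomially many rounds.

In particular, majority has a self-stabilizing polynomial-time algorithm. So do the tests $p_1^2\le 1/2$, $p_1\le\pi/4$, and $p_1p_2\le1/8$, whose computability was left undecided in \cite{HOT09}. Our polynomials have large degree, and we do not approach the $O(n^2)$ time obtained in \cite{HOT11} for initialized averaging. We also show that self-stabilizing automata for a nonconstant function cannot always come to rest.

\subsection{Overview of previous work}

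The journal version \cite{HOT11} of \cite{HOT09} has the same necessary and sufficient conditions. For bounded-degree networks without ports, Czerner et al.\ \cite{CGHE} obtain a similar pair of conditions under adversarial scheduling, and a characterization by nondeterministic linear space under pseudo-stochastic scheduling. Bacquey \cite{Bac} relates cellular automata on rings to standard complexity classes, by cutting the ring into identical segments. All of these algorithms are initialized.

Universal self-stabilizing algorithms for anonymous networks were given by Boldi and Vigna \cite{BV} and, for dynamic networks, by Di Luna and Viglietta \cite{DV}. Their memory grows with $n$. The closest work with bounded memory is that of Itkis and Levin \cite{IL94,IL06}, who make linear-space computations self-stabilizing, even on asynchronous networks. They remove cycles of pointers deterministically, but use random bits to elect a leader. Blin, Petit, and Tixeuil \cite{BPT} build a spanning tree deterministically with constant memory, given a distinguished root. In our setting no leader can be elected. Nor can cellular automata drive all rings into a common nontrivial cycle \cite{Ric}, which is an obstacle to restarting the whole network periodically. Our trees will agree on a period without agreeing on a phase.

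We borrow several ideas. Competition between growing trees is classical \cite{GHS}. Running a Turing machine along the tour of a tree, and restarting it with a timer, is done in \cite{IL06}. A signal that survives only if a root feeds it is the ``power supply'' of Afek and Bremler \cite{AB}. Our version of that signal combines two known devices: Kari's method of excluding periodic patterns by multiplying averages by rational numbers \cite{Kari}, and sigma-delta quantization (see \cite{DD}).

\section{Formal description of the model}

A \emph{network} is a connected simple undirected graph with $n\ge3$ nodes, in which each node $v$ numbers its incident edges by the \emph{ports} $1,\dots,d(v)$. (We exclude smaller networks because their nodes can recognize the entire graph.) Node $v$ has a read-only input $x_v\in X=\{0,\dots,K\}$.

An \emph{algorithm} is a family $(A_d)_{d\ge1}$ of deterministic automata, where $A_d$ is run by the nodes of degree $d$. Besides the input, the state of $A_d$ consists of a memory $z\in Z_d$, an output $y\in Y$, and an outgoing message from a set $M$ for each port. The sets $Y$ and $M$ are finite and independent of $d$, and $\log|Z_d|=O(d)$. At every step, all nodes simultaneously compute their new memory, output, and messages from their input, memory, output, and incoming messages.

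Let $f=(f_n)_{n\ge3}$, with $f_n:X^n\to Y$. We also regard $f$ as a function on words. An execution is \emph{correct} if all outputs equal $f_n(x)$ from some time on. The family $f$ is
\begin{itemize}
\item \emph{computable} if some algorithm is correct on every network and input when all memories, outputs, and messages start from a blank symbol;
\item \emph{computable with self-stabilization} if some algorithm is correct on every network and input for all initial memories, outputs, and messages.
\end{itemize}
We add \emph{in polynomial time} if the time from which the outputs are correct is bounded by a polynomial in $n$. Self-stabilization covers arbitrary changes of inputs, states, and links that stop at some time and leave a network as above: take that time as time zero.

Let $p_k(x)$ be the fraction of the entries of $x$ that equal $k$. The family $f$ is \emph{proportion-based} if $f(x)=h(p_0(x),\dots,p_K(x))$ for some function $h$. It is \emph{linear-space} if a deterministic Turing machine computes $f(x)$ from the word $x\in X^n$ in space $O(n)$.

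In our algorithms, the outgoing messages are functions of the sender's input and new memory. After one step they agree with the memories, and we start counting time there. We may therefore let a node read a bounded amount of information about the current state of each neighbor.

\section{Necessary conditions for computability}

The first condition is known.

\begin{theorem}[{\cite{HOT09}; \cite[Theorem 3.1]{HOT11}}]\label{thm:HOT}
Every computable family is proportion-based.
\end{theorem}

For the next two results we use the ring on nodes $1,\dots,n$ in which port 1 leads to the previous node and port 2 to the next one. Let $\sigma$ be the number of states of $A_2$.

\begin{proposition}\label{prop:space}
Every computable family is linear-space. If it is computable in polynomial time, then one Turing machine computes it in both linear space and polynomial time.
\end{proposition}
\begin{proof}
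Simulate the ring in space $O(n)$. After $\sigma^n$ steps, which can be counted with $O(n)$ bits, the global state is one that recurs forever, so its outputs are the final ones. In the polynomial case, stop the simulation at the polynomial time bound.
\end{proof}

A pumping argument, in the spirit of the lower bounds for silent algorithms in \cite{DGS}, shows that self-stabilization requires permanent activity.

\begin{proposition}\label{prop:active}
Suppose that an algorithm computes a nonconstant family with self-stabilization. For infinitely many $n$, there is an input on the $n$-node ring for which the eventual period of the global state, in every execution, is $\Omega(\log n)$.
\end{proposition}
\begin{proof}
Choose words $\alpha,\beta$ of length at least 3 such that $\alpha$ contains every symbol and $f(\alpha)\ne f(\beta)$. Let $b=|\beta|$. For any $m$, the word $\alpha^{mb}$ can be permuted to begin with $\beta^m$. On this input, the final output is $f(\alpha)$, by Theorem \ref{thm:HOT}.

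Let $\Pi$ be the eventual period. Fix one period, and call the sequence of states of a node during it the node's trace. If $m-1>\sigma^{2\Pi}$, there are $1\le j<j'<m$ such that nodes $jb,jb+1$ have the same traces as nodes $j'b,j'b+1$, respectively. Closing the nodes $jb+1,\dots,j'b$ into a ring gives a periodic execution with input $\beta^{j'-j}$ and output $f(\alpha)$, a contradiction. Hence $m-1\le\sigma^{2\Pi}$, and $n$ is proportional to $m$.
\end{proof}

\section{Reduction of generic functions to the construction of a balanced forest}\label{sec:reduction}

Give each node $v$ the \emph{slots} $(v,0),\dots,(v,d(v)+1)$. Let $T$ be a rooted tree in the network. The tour from a node $v\in T$ lists the slots of $v$ in order; whenever port $j$ leads to a child of $v$, the tour from that child is inserted after $(v,j)$. The \emph{tour} of $T$ is the tour from its root. Its length is
\[
\ell(T)=\sum_{v\in T}(d(v)+2)\le\Lambda:=n(n+1).
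\]
Consecutive slots belong to the same node or to adjacent nodes. A \emph{token} is a finite record that moves from slot to slot, and a \emph{sweep} is one passage of a token along the tour. Let $c_k(T)$ be the number of nodes of $T$ with input $k$. A spanning forest is \emph{balanced} if the vector $(c_0(T),\dots,c_K(T))$ is the same for all its trees.

\begin{theorem}\label{thm:forest}
For every $K$, there are an algorithm and a polynomial $q$ such that the following holds from time $q(n)$ on, for every network, input, and initial state. The nodes hold unchanging parent pointers that define a balanced spanning forest. Each tree contains exactly one token, which performs successive sweeps and spends one or two steps on each slot.
\end{theorem}

We prove this in Section \ref{sec:proof}. Both there and below, a token counts its sweeps in one of two ways, where $r$ is a constant and $\ell=\ell(T)$.

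A \emph{binary counter} uses $r$ bits per slot and has $2^{r\ell}$ values. The token increments it in one sweep by holding the carry.

A \emph{mark counter} has $r$ digits in base $\ell+1$, and hence $(\ell+1)^r$ values. Each slot can carry marks of $r$ kinds, and digit $k$ is the number of slots carrying mark $k$. During a sweep, the token records which digits it leaves equal to $0$ and which equal to $\ell$. In the next sweep it can then increment the counter: it adds a mark to the lowest digit that is less than $\ell$, and erases the marks of the lower digits.

In both cases, every content of the slots represents a value. From an arbitrary state, the counter therefore works properly after one complete sweep.

\begin{theorem}[Main theorem]\label{thm:main}
For a family $f=(f_n)_{n\ge3}$ with finite input and output sets, the following are equivalent:
\begin{itemize}
\item[(a)] $f$ is computable;
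\item[(b)] $f$ is computable with self-stabilization;
\item[(c)] $f$ is proportion-based and linear-space.
\end{itemize}
They remain equivalent if we require polynomial time in (a) and (b), and require the linear-space machine in (c) to run in polynomial time.
\end{theorem}
\begin{proof}
In both versions, (b) implies (a) by definition, and (a) implies (c) by Theorem \ref{thm:HOT} and Proposition \ref{prop:space}. Assume (c), and use $h$ to extend $f$ to the finitely many words of length 1 or 2.

Run the algorithm of Theorem \ref{thm:forest}, with additional fields that do not influence it. Each slot holds a tape cell, so the tour of a tree is a tape of length $\ell$, whose ends are known to the root. The initial tape has $x_v$ in slot $(v,0)$ and a filler symbol in the other slots. By the usual tape compression and one-tape simulation, there is a machine that stays within these cells and computes $f$ of the word obtained by deleting the fillers. For some constant $r$, it halts within $2^{r\ell}$ steps, or within $(\ell+1)^r$ steps in the polynomial case. Use a binary counter in the first case and a mark counter in the second, and let $N$ be its number of values.

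The token repeats the following \emph{epoch}.
\begin{enumerate}
\item One sweep writes the initial configuration of the machine and resets the counter.
\item Further sweeps follow, one for each value of the counter. When the token meets the head, it executes a step of the machine. A move to the right travels with the token, and a move to the left is a message to the preceding slot. If the machine halts, the token records the answer.
\item One sweep copies the recorded answer to the output of each node. Outputs change at no other time.
\end{enumerate}

Whatever the additional fields contain at time $q(n)$, the epoch in progress ends within $N+O(1)$ sweeps. A stray message about the head is delivered in one step. Thus every epoch that starts after time $q(n)+1$ runs the machine from its initial configuration. It performs at least one step per sweep until the machine halts, so it writes
\[
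h\big(c_0(T)/|T|,\dots,c_K(T)/|T|\big)
\]
at every node of $T$. The forest is balanced, so these proportions are those of the whole network. All outputs are therefore correct from time $q(n)+O(\Lambda N)$ on, where $N$ is taken for the longest tour. This is polynomial for a mark counter. The additional fields take $O(1)$ bits per slot and per message.
\end{proof}

\begin{corollary}\label{cor:poly}
Suppose that every level set of $h$ is a finite Boolean combination of polynomial inequalities with rational coefficients. Then the corresponding family is computable with self-stabilization in polynomial time.
\end{corollary}
\begin{proof}
Count the occurrences of each input value and clear denominators. Each inequality is then decided by a fixed number of operations on integers of $O(\log n)$ bits.
\end{proof}

Here are some applications.
\begin{itemize}
\item[(a)] The corollary covers majority, rational thresholds on the variance, and the tests $p_1^2\le1/2$ and $p_1p_2\le1/8$.
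\item[(b)] The test $p_1\le\pi/4$ is also computable with self-stabilization in polynomial time. Mahler \cite{Mah} proved that $|\pi-a/n|>n^{-42}$ for all integers $a$ and $n\ge2$. Hence $O(\log n)$ digits of $\pi$ suffice, and these can be found in time polynomial in $\log n$.
\item[(c)] By the space hierarchy theorem, some decidable set $E$ of positive integers cannot be decided in linear space from unary input. The test ``$p_1=1/m$ for some $m\in E$'' is decidable and proportion-based, but not computable in the model.
\end{itemize}

\section{The proof of Theorem \ref{thm:forest}}\label{sec:proof}

Each tree will emit pulses with a period that encodes its input counts. A tree that notices a slower neighbor dismantles itself, and its nodes offer themselves to their neighbors in turn. The longest period then grows until all periods are equal.

The initial pointers may also form cycles, which look locally like long paths to a root. We first give the rules for trees, then a subroutine that destroys cycles, and finally the rules for pulses. Throughout, polynomial bounds and implicit constants depend only on $K$.

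\subsection{Trees and tokens}

A node is either a \emph{member} or an \emph{applicant}. Every node has a \emph{rotor}, which points to a neighbor called its \emph{target}. When we say that a member \emph{leaves}, we mean that it becomes an applicant and advances its rotor cyclically by one port. Rotors move at no other time.

A member is a \emph{root} or has a neighbor as its \emph{parent}, and this does not change until it leaves. A \emph{child} of $v$ is a member whose parent is $v$. A member is \emph{idle}, or \emph{holds} a token at one of its slots, or \emph{waits} at one of its ports. In the last two cases it is \emph{active}. The state set does not allow a root to be idle.

A token has a \emph{mode}, which is \emph{census}, \emph{count}, or \emph{demolition}. Only a root changes the mode, between sweeps, as specified in Section \ref{sec:balance}. A member also has a \emph{signal} $s_v$, specified in Section \ref{sec:signal}.

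The following rules determine the state at time $t+1$ from the states at time $t$. Rule R1 overrides the other rules at the node to which it applies. The neighbors of that node carry out their part of the other rules regardless.

\begin{itemize}
\item[R1.] A non-root member $v$ leaves if (i) its parent is not a member, or (ii) $v$ is active and its parent is not waiting at the port leading to $v$, or (iii) $|s_v|<100$.

\item[R2.] Let $v$ be an applicant with target $w$. If $w$ is an applicant, then $v$ becomes a root holding a new census token at $(v,0)$; a tree is \emph{born}. If $w$ holds a census token at $(w,j)$, where port $j$ leads to $v$, then $v$ is \emph{adopted}: it becomes a child of $w$. Otherwise $v$ remains an applicant.

\item[R3.] Let $v$ hold a token at $(v,j)$.
\begin{itemize}
\item If $j=0$, the token goes to $(v,1)$. In count mode it may first \emph{pause} for one step.
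\item If $1\le j\le d(v)$, let $u$ be the neighbor at port $j$. If $u$ is a child of $v$ or is being adopted by $v$, the token goes to $(u,0)$ and $v$ waits at $j$. Otherwise it goes to $(v,j+1)$.
\item If $j=d(v)+1$ and the mode is demolition, $v$ leaves. In the other modes, a non-root becomes idle, and a root starts a new sweep at $(v,0)$.
\end{itemize}

\item[R4.] Let $v$ wait at port $j$, leading to $u$. If $u$ is a child of $v$ holding a token at its last slot, that token goes to $(v,j+1)$. If $u$ is not an active child of $v$, then $v$ creates a count token at $(v,j+1)$. Otherwise $v$ keeps waiting.
\end{itemize}

A member is \emph{rooted} if its parent pointers lead through members to a root. A \emph{tree} is the set of all rooted members with a given root. For a member $v$ at a given time, let $\tau(v)\ge0$ be the time at which its current membership began.

\begin{lemma}\label{lem:age}
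If $v$ and its parent $w$ are both members at time $t$, then $\tau(w)=0$ or $\tau(w)\le\tau(v)-2$. Consequently, any cycle of parent pointers among members has been present since time $0$.
\end{lemma}
\begin{proof}
By R1(i), $w$ is a member throughout $[\tau(v),t]$, so $\tau(w)\le\tau(v)$. Suppose that $\tau(w)>0$. Then $v$ was adopted, so at time $\tau(v)-1$ the node $w$ was a member holding a token at a slot other than $(w,0)$. At time $\tau(w)$ it held a token at $(w,0)$. Hence $\tau(w)\le\tau(v)-2$. Along a cycle $\tau$ must be constant, and therefore zero.
\end{proof}

\subsection{Detecting the absence of a root}\label{sec:signal}

A root emits a constant complex signal. Every other member smooths the signal of its parent and multiplies it by
\[
\lambda=(3+4\mathrm{i})/5 .
\]
Since $|\lambda|=1$, the amplitude is preserved along a path. However, $\lambda$ has minimal polynomial $5z^2-6z+5$ and is not a root of unity, so on a cycle the signal cancels itself. The rounding must be arranged so that its total effect is bounded independently of the length of the path.

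The signal $s_v(t)$ is a Gaussian integer of modulus at most 300. A member shows its neighbors $s_v(t)$ and $s_v(t-1)$; the latter is arbitrary at time $\tau(v)$. A root sets its signal to 200 at birth and at every step.

A non-root member $v$ also stores its last three rounding errors. With $w$ denoting its parent, it computes
\[
a=\lambda\,\frac{s_w(t)+s_w(t-1)}2+3e_v(t)-3e_v(t-1)+e_v(t-2).
\]
Let $[a]$ be a nearest Gaussian integer, with a fixed rule for ties. The node sets $e_v(t+1)=a-[a]$ and $s_v(t+1)=[a]$, except that $s_v(t+1)=0$ if $|[a]|>300$ (an \emph{overflow}). A node being adopted makes the same computation, with its three stored errors equal to zero. The errors range over the finite set $\{e\in\frac1{10}\mathbb Z[\mathrm i]:|e|\le1\}$.

Let $S$ be the delay operator, $(Sg)(t)=g(t-1)$, and put $H=(S+S^2)/2$ and $\nabla=1-S$. In the absence of overflow, the update reads
\begin{equation}\label{eq:filter}
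s_v=\lambda Hs_w-\nabla^3e_v .
\end{equation}
For a polynomial in $S$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and $\|H\|=1$.

\begin{lemma}\label{lem:norm}
We have $\|\nabla H^k\|\le2/\sqrt{k+1}$ for all $k\ge0$, and $\sum_{k\ge0}\|\nabla^3H^k\|<63$.
\end{lemma}
\begin{proof}
The nonzero coefficients of $H^k$ form the unimodal sequence $2^{-k}\binom kj$. Thus $\|\nabla H^k\|$ is twice the largest of them, and $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le1/\sqrt{k+1}$. It follows that
\[
\|\nabla^3H^k\|\le\|\nabla H^{\lfloor k/3\rfloor}\|^3\le8(\lfloor k/3\rfloor+1)^{-3/2}.
\]
These bounds sum to $24\,\zeta(3/2)<63$.
\end{proof}

We use the following consequence of Baker's lower bound for linear forms in logarithms \cite[Theorem 3.1]{Baker}: for a nonzero algebraic number $\lambda$ that is not a root of unity, there is a constant $\kappa$ such that
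\begin{equation}\label{eq:baker}
|1-\lambda^L|\ge L^{-\kappa}\qquad\text{for all integers }L\ge2 .
\end{equation}
This is needed only for the time bound. Convergence uses just $\lambda^L\ne1$.

\begin{proposition}\label{prop:signal}
(a) If $v$ is rooted at a time $t\ge2n$, then $|s_v(t)|>100$.
(b) After a polynomially bounded time, there is no cycle of parent pointers among members.
\end{proposition}
\begin{proof}
(a) Let $v_0,\dots,v_k=v$ be the path from the root at time $t$. For $j\ge1$, let $e_j$ be the error sequence of $v_j$ during its current membership. Include the initially stored errors if $\tau(v_j)=0$, and extend the sequence to earlier times by zero. On the integers up to $t$, define $g_0\equiv200$ and $g_j=\lambda Hg_{j-1}-\nabla^3e_j$. Then
\[
g_j=200\lambda^j-\sum_{r=0}^{j-1}\lambda^rH^r\nabla^3e_{j-r},
\]
so $137<|g_j|<263$ by Lemma \ref{lem:norm}.

We claim that $s_{v_j}(t')=g_j(t')$ whenever $\max\{\tau(v_j),2j+1\}\le t'\le t$. This holds for $j=0$. For $j\ge1$, Lemma \ref{lem:age} gives $t'-2\ge\max\{\tau(v_{j-1}),2j-1\}$. By induction, the two values that $v_j$ reads from its parent are those of $g_{j-1}$. The rounded value that it computes is therefore $g_j(t')$, which does not overflow. The claim follows, and it applies to $j=k$ and $t'=t$ because $2k+1<2n$.

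(b) Suppose that a cycle of length $L$, with $2\le L\le n$, is present at time $t+1$. By Lemma \ref{lem:age} and R1(iii), its signals have modulus in $[100,300]$ at times $0,\dots,t$. Hence there was no overflow, and \eqref{eq:filter} holds on the cycle at times $1,\dots,t$.

Fix a node $v$ of the cycle, and let $w_j$ be its $j$th ancestor, with $w_0=v$. Let $k$ be the least multiple of $L$ with $k\ge(908L^{\kappa+1})^2$, and suppose that $t>2(k+L)$. For $r=k$ and for $r=k+L$, iterating \eqref{eq:filter} gives
\begin{equation}\label{eq:unroll}
s_v(t)=\lambda^r(H^rs_v)(t)-\sum_{j=0}^{r-1}\lambda^j(H^j\nabla^3e_{w_j})(t).
\end{equation}
Since $H-1=-\nabla(2+S)/2$, Lemma \ref{lem:norm} gives $\|H^{j+1}-H^j\|\le3/\sqrt{j+1}$. It also gives $\|\nabla^3H^j\|\le8/\sqrt{j+1}$. Subtracting the two instances of \eqref{eq:unroll}, we obtain
\[
|1-\lambda^L|\,|(H^ks_v)(t)|\le300\,\|H^{k+L}-H^k\|+\sum_{j=k}^{k+L-1}\|\nabla^3H^j\|\le\frac{908L}{\sqrt{k+1}}.
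\]
By \eqref{eq:baker} and the choice of $k$, we have $|(H^ks_v)(t)|\le1$. Then \eqref{eq:unroll} with $r=k$ gives $|s_v(t)|<64$, a contradiction. Thus $t\le2(k+L)=O(n^{2\kappa+2})$.
\end{proof}

We can now dispose of all errors in the initial pointers and token positions.

\begin{proposition}\label{prop:clean}
There is a polynomially bounded time $t_1$ from which the following holds. Every member is rooted, and R1 never applies. Each tree has exactly one token, whose current sweep was started by the root and has followed the tour. In particular, trees are born as single nodes, gain leaves only during a census, and lose nodes only during a demolition sweep, which removes the whole tree.
\end{proposition}
\begin{proof}
We first show that at any time $t\ge1$, if an active member $u$ has a parent $v$ that is a member, then $v$ is waiting for $u$. If $u$ has just received the token from $v$, this follows from R3. Otherwise $u$ was active at time $t-1$, and $v$ was waiting for it, by R1(ii). Since $u$ is still active, it was not holding a token at its last slot, so $v$ kept waiting.

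Together with Proposition \ref{prop:signal}(a), this shows that R1 does not apply to rooted members from time $2n$ on. It also shows that the active nodes of a tree form a path from the root, each waiting for the next. The last node of this path holds a token or creates one by R4. A member that is not rooted cannot become rooted without leaving: its chain of parents either stays unchanged and leads to a cycle, or contains an applicant at the next step. Hence, from time $2n+1$ on, each tree has exactly one token, which is never lost while the tree exists.

No sweep both adds and removes nodes, so a sweep visits each slot at most once and lasts at most $2\Lambda$ steps. From time $2n+1+2\Lambda$ on, every sweep in progress in a tree was therefore started by its root and has followed the tour. Such a demolition sweep removes each node after all its children. Thus a rooted member now stays rooted until it leaves.

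Wait also until there are no cycles. Call a member that is not rooted an \emph{orphan}. Its chain of parents ends at an applicant; let its \emph{depth} be the number of members on the chain, including itself. At each step, the last member of the chain leaves by R1(i), so the depth of a surviving orphan decreases. A new orphan arises only through adoption by an orphan, and its depth is at most the previous depth of its parent. It holds the token at slot 0, so it cannot adopt in the next step. The largest depth therefore decreases at least once every two steps, and after $2n$ more steps there are no orphans.
\end{proof}

\subsection{The balancing algorithm}\label{sec:balance}

It remains to specify the modes and the pauses. A node \emph{pulses} at time $t$ if it is an applicant, or if it holds a census token at its slot 0. With one bit per port, each node records which neighbors have pulsed since its own last pulse. A tree uses a mark counter with $K+1$ digits, in base $B=\ell+1$, and proceeds as follows.

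\begin{enumerate}
\item \emph{Census.} One sweep resets the counter and adopts applicants by R2. The token has two flags, cleared at the start of the sweep. The flag \textsf{grown} is set if the tree has just been born or if a node is adopted. The flag \textsf{beaten} is set if a node, pulsing at time $t$ in this census, has a neighbor with no pulse in $(t',t]$, where $t'$ is the time of its own previous pulse.

\item \emph{Decision.} If the census ends with \textsf{beaten} set and \textsf{grown} not set, the next sweep is a demolition. Otherwise a counting phase follows.

\item \emph{Counting phase.} The token makes one sweep in count mode for each counter value $J=0,\dots,B^{K+1}-1$, and then starts a new census. In sweep $J$, it pauses at $(v,0)$ exactly when $J<B^{x_v}$. It can test this, because it knows which digits of $J$ are zero.
\end{enumerate}

This completes the algorithm. A node stores three pointers, $O(1)$ bits per slot, and $O(1)$ further bits. A neighbor needs only the node's status, pulse, signals, and token content, whether it is active or at its last slot, and which of its pointers designate their common edge. The memory and the messages thus fit the model.

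For a fixed tree $T$, a census and a counting phase together take
\[
P(T)=\ell+\ell B^{K+1}+\sum_{k=0}^Kc_k(T)B^k
\]
steps, where $\ell=\ell(T)$ and $B=\ell+1$. We call $P(T)$ the \emph{rank} of $T$. By convention, a tree keeps during its demolition the rank that it had just before. Ranks lie between $2\ell$ and the polynomial $\bar P=(\Lambda+2)^{K+2}$. Adding a node increases both $\ell$ and $P-\ell$.

\begin{lemma}\label{lem:code}
The number $P(T)$ determines $(c_0(T),\dots,c_K(T))$.
\end{lemma}
\begin{proof}
Let $g(\ell)=\ell+\ell(\ell+1)^{K+1}$. Each $c_k(T)$ is less than $B$, so $g(\ell)\le P(T)<g(\ell)+B^{K+1}\le g(\ell+1)$. This determines $\ell$, and the $c_k(T)$ are the digits of $P(T)-g(\ell)$ in base $B$.
\end{proof}

From any time after $t_1$, a tree starts a census or disappears within $O(\bar P)$ steps, whatever its counter contains. We can thus fix $t_2=t_1+O(\bar P)$ such that every node pulses during $[t_1,t_2]$. After $t_2$, the bits recording the pulses of neighbors are accurate.

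\begin{lemma}\label{lem:gap}
Let $t>t_2$, and let $t'$ be the time of the last pulse of $v$ before $t$.
\begin{itemize}
\item[(a)] If $v$ does not pulse at $t$, it belongs to a tree whose rank at time $t$ is greater than $t-t'$.
\item[(b)] If $v$ pulses at $t$, in a census that ends with \textsf{grown} not set, then $t-t'$ equals the rank of its tree.
\end{itemize}
\end{lemma}
\begin{proof}
In both cases $v$ does not pulse at time $t'+1$. An applicant always pulses at the next time as well, so the pulse at $t'$ belongs to a census, and $v$ has remained in the same tree since then.

For (a), count the instants of $[t',t]$. In census mode, the token visits slots from $(v,0)$ onward in that census, and possibly slots before $(v,0)$ in the next one. Adoption preserves the order of existing slots, so all these slots are distinct. Their number is at most $\ell(T)$, where $T$ is the tree at time $t$, or just before its demolition if that has begun. The other instants belong either to one counting phase of a subtree of $T$ or to one demolition sweep. In both cases there are at most $P(T)-\ell(T)$ of them. Hence $t-t'+1\le P(T)$.

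For (b), the tree $T$ has not changed since the end of the earlier census. The instants of $[t',t-1]$ consist of one visit to each slot of $T$ in census mode, and one complete counting phase of $T$.
\end{proof}

\begin{lemma}\label{lem:duel}
(a) If a tree begins a demolition at a time $t>t_2+\Lambda$, then some tree had a strictly greater rank at some time in $[t-\Lambda,t]$.

(b) After $t_2$, two adjacent trees of different ranks can both remain unchanged for at most $O(\bar P^2)$ consecutive steps.
\end{lemma}
\begin{proof}
(a) Let $P$ be the rank of the tree. The preceding census lasted at most $\Lambda$ steps and ended with \textsf{grown} not set. By Lemma \ref{lem:gap}(b), the node that set \textsf{beaten} had a neighbor with no pulse during the last $P$ instants. By Lemma \ref{lem:gap}(a), that neighbor was in a tree of rank greater than $P$.

(b) Let $u$ and $v$ be adjacent nodes in unchanging trees of ranks $P>P'$. After $O(\bar P)$ steps, they pulse with periods $P$ and $P'$, respectively. Take $P$ consecutive intervals $(t',t'+P']$ between pulses of $v$. Their union has length $PP'$ and contains only $P'<P$ pulses of $u$, so one of them contains none. Then $v$ sets \textsf{beaten}, and its tree is demolished.
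\end{proof}

Let $\mu(t)$ be the largest rank at time $t$, with $\mu(t)=0$ if there is no tree. Initial errors may condemn a tree of largest rank, and that tree may condemn others before it disappears. The next lemma bounds the duration of this effect.

\begin{lemma}\label{lem:record}
There is a polynomially bounded time $t_3>t_2$ such that, for all $t\ge t_3$, we have $\mu(t+1)\ge\mu(t)>0$, and no tree of rank $\mu(t)$ is in demolition at time $t$.
\end{lemma}
\begin{proof}
Call $t>t_2+2\Lambda$ a \emph{record time} if $\mu(t)\ge\mu(t')$ for all $t'\in[t-2\Lambda,t]$. If all nodes are applicants, they all become roots at the next step, so $\mu(t)>0$ at a record time.

Suppose that a tree of rank $\mu(t)$ is in demolition at a record time $t$. The demolition began after $t-\Lambda$, so Lemma \ref{lem:duel}(a) gives a greater rank during $[t-2\Lambda,t]$, a contradiction. Every tree of rank $\mu(t)$ therefore exists at time $t+1$ with at least the same rank. Hence $\mu(t+1)\ge\mu(t)$, and $t+1$ is also a record time.

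It remains to find one record time. Divide the times after $t_2$ into blocks of length $2\Lambda$. The maxima of $\mu$ over the blocks lie in $\{1,\dots,\bar P\}$. Among the first $\bar P+1$ blocks, some block therefore has a maximum at least that of its predecessor. A time attaining this maximum is a record time.
\end{proof}

\begin{lemma}\label{lem:spread}
There is $W=O(n^2\bar P^2)$ with the following property. Suppose that $t\ge t_3$, that $\mu$ has the constant value $P$ on $[t,t+W]$, and that $u$ is in a tree of rank $P$ at time $t$. Then every neighbor $v$ of $u$ is in a tree of rank $P$ at time $t+W$.
\end{lemma}
\begin{proof}
During this interval, a tree of rank $P$ cannot grow, and by Lemma \ref{lem:record} it cannot enter demolition. It suffices to show that $v$ belongs to such a tree at some time in the interval. Suppose that it does not.

The node $v$ remains an applicant for at most $O(\bar P)$ consecutive steps. Indeed, if its target remains a member, the next complete census of the target's tree adopts $v$. Otherwise $v$ becomes a root.

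The node $v$ remains in one tree for at most $O(n\bar P^2)$ consecutive steps. Indeed, that tree has rank less than $P$ and is adjacent to the unchanging tree of $u$. By Lemma \ref{lem:duel}(b), it changes at least once every $O(\bar P^2)$ steps. It can adopt fewer than $n$ nodes, and a demolition takes at most $\Lambda$ steps.

Within $O(n^2\bar P^2)$ steps, $v$ therefore leaves $d(v)$ times. On one of these occasions its target becomes $u$. Since $u$ remains a member, $v$ remains an applicant until $u$ adopts it, which happens within $O(\bar P)$ further steps. This raises the rank of the tree of $u$ above $P$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forest}]
After $t_3$, the function $\mu$ is nondecreasing and takes at most $\bar P$ values. It is thus constant on one of the first $\bar P$ consecutive intervals of length $nW$. The network is connected, so repeated use of Lemma \ref{lem:spread} shows that at the end of this interval every node is in a tree of largest rank.

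This situation persists. There are no applicants, so no tree is born or grows, and Lemma \ref{lem:record} excludes demolition. The forest is therefore fixed from time $t_3+nW\bar P$ on, which is polynomial in $n$. It is balanced by Lemma \ref{lem:code}, and its tokens behave as required by Proposition \ref{prop:clean}.
\end{proof}

\end{document}
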